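\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{aex}{Example}[section]

\title{Counting the eigenvalues beyond the essential spectral radius of finite range random walk Metropolis-Hastings kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the random walk Metropolis-Hastings operator on $\L^2(\pi)$, for a target density $\pi$ on $\R$ and a fixed symmetric proposal of finite range. We ask how many eigenvalues of $P$ exceed its essential spectral radius $r_{ess}(P)$ by more than $\e$. Under regularity assumptions we answer this in three regimes. If the tails of $\pi$ are super-exponential and the rejection probability stays below $1/2$, infinitely many eigenvalues accumulate at $1/2$ according to a Weyl law. If $r_{ess}(P)$ is set by a single quadratic maximum of the rejection probability, or by exponential tails with an inverse square correction to their slope, an explicit constant $\mu$ decides: the count is bounded for $\mu<1/4$ and of order $\log(1/\e)$ for $\mu>1/4$. We also obtain the exact spectral gap for the Laplace density with any unimodal proposal of range at most $7/4$, and a Weyl law for the standard Gaussian density on $\R^d$ with continuous radial proposals of small range.
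\end{abstract}
\begin{center}
AMS subject classification: 60J05, 47A10, 47A75

Keywords: Metropolis-Hastings algorithms, Essential spectral radius, Weyl law, Spectral gap
\end{center}

\section{Introduction}
Let $\pi=e^{-U}$ and $\Delta$ be probability densities on $\R$. (In numerical constants, $\pi$ keeps its usual meaning.) Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] $\Delta$ is even, bounded, zero outside $[-s,s]$ and continuous at $0$, with $\Delta_0:=\Delta(0)>0$.
\item[(A2)] $U$ is locally Lipschitz, of class $C^2$ outside a compact set, and $\sgn(x)\,U'(x)\to\theta\in(0,+\infty]$ as $|x|\to\infty$.
\end{itemize}
The Random Walk Metropolis-Hastings (RWMH) operator is
\[
(Pf)(x)=r(x)f(x)+\int_\R f(y)\,t(x,y)\,dy,\qquad t(x,y):=\Delta(x-y)\min\Big(1,\frac{\pi(y)}{\pi(x)}\Big),
\]
where $r(x):=1-\int t(x,y)\,dy$ is the rejection probability. The function $r$ is continuous, and $P$ is self-adjoint on $\L^2(\pi)$. The convergence rate of the chain is $\varrho_2(P):=\|P-\Pi\|$, where $\Pi f:=\pi(f)1_\R$. The essential spectral radius $r_{ess}(P)$ is the largest modulus of a point of the essential spectrum $\sigma_{ess}(P)$. With the convention $e^{-\infty}=0$, set
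\[
r_*:=\sup_{x\in\R}r(x),\qquad \gamma:=1-\int_0^s\Delta(u)\big(1-e^{-\theta u/2}\big)^2du,\qquad \alpha:=\max(r_*,\gamma).
\]
Herv\'e and Ledoux \cite[Cor.~1]{HL} proved that $r_{ess}(P)\le\alpha$, for even $\pi$ and for continuous $\Delta$ positive on $(-s,s)$. Under (A1)-(A2) a standard argument gives $r_{ess}(P)=\alpha$, see Lemma~\ref{lem-ess}.

In the quasi-compactness method of \cite{HL}, one then finds $\varrho_2(P)$ by examining the eigenvalues of modulus larger than $\alpha+\e$. It is left undecided there, even for the Laplace and Gauss densities, whether there is any such eigenvalue other than $1$. We ask how many there are. Thus our object is
\[
N(\e):=\#\{\text{eigenvalues $\lambda$ of $P$, with multiplicity, such that } |\lambda|>r_{ess}(P)+\e\}
\]
as $\e\downarrow0$, the proposal being fixed.

The two examples of \cite{HL}, in which $\Delta(u)=(1-|u|)_+$, turn out to lie at opposite extremes. For the Laplace density the only eigenvalue beyond $r_{ess}(P)$ is $1$, and
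\[
\varrho_2(P)=8e^{-1/2}-e^{-1}-7/2 .
\]
For the Gauss density there are infinitely many, and
\[
N(\e)\sim\frac{3\sqrt3}{2\pi}\,\e^{-2}.
\]
If the triangular proposal is widened in the Gauss example, the growth of $N(\e)$ becomes logarithmic beyond the range $s_1\approx4.02$, and $N(\e)$ is bounded beyond $s_2\approx7.98$. These facts are special cases of the results of Section~\ref{sec-res}.

In \cite{DLM}, for Metropolis kernels on bounded domains, and in \cite{GM}, for a ball walk without rejection on $\R^d$, the eigenvalues near $1$ are compared with those of a differential operator as the step size tends to zero. Weyl type upper bounds near $1$ are also given there. For exponential tails, it is noted in \cite{GM} that the proof does not exclude accumulation at the essential spectrum. At fixed step size, conductance bounds on $\varrho_2(P)$ are given in \cite{JY}. The merging of eigenvalues into the range of $r$ is studied in \cite{CMST}, numerically and on solvable models. The relaxation is described there with finitely many discrete modes. Theorem~\ref{th-weyl} shows that for the main example of \cite{CMST}, a Gauss target with uniform jumps, there are infinitely many when the jumps are short.

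For sums of a convolution and a potential, the essential spectrum and sufficient conditions for an infinite discrete spectrum are obtained in \cite{BPZ}. Critical coupling constants for a different class of perturbed multiplication operators are found in \cite{Y}, where finitely many rank-one terms are split off as in our proof of Theorem~\ref{th-log}(a). The threshold $1/4$ for inverse square potentials goes back to Kneser, and the logarithmic count for Schr\"odinger operators is in \cite{KS}. We also use the Birman-Schwinger principle and Dirichlet-Neumann bracketing \cite[Ch.~XIII]{RS}. We know of no earlier asymptotics of $N(\e)$ for RWMH kernels on an unbounded space.

\section{The number of eigenvalues of $P$ beyond $r_{ess}(P)$}\label{sec-res}
All our counting laws involve the function
\[
\Phi(y):=\frac1\pi\sqrt{(y-1/4)_+},\qquad y\in\R .
\]

\begin{theo}\label{th-weyl}
Assume that
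\begin{enumerate}
\item[(i)] $\theta=+\infty$, and $U''(x)/U'(x)^2\to0$ as $|x|\to\infty$;
\item[(ii)] $r(x)<1/2$ for every $x\in\R$.
\end{enumerate}
Then $r_{ess}(P)=1/2$, and $P$ has infinitely many eigenvalues in $(1/2,1)$. More precisely, set
\[
\cW(\e):=\int_\R\Phi\Big(\frac{\Delta_0}{\Delta_0+\e|U'(x)|}\Big)\,|U'(x)|\,dx .
\]
For every $\eta\in(0,1)$ and all small enough $\e$,
\[
(1-\eta)\,\cW\big((1+\eta)\e\big)\le N(\e)\le(1+\eta)\,\cW\big((1-\eta)\e\big).
\]
\end{theo}

\begin{theo}\label{th-log}
Assume one of the two following sets of conditions, and define $\mu$ accordingly.
\begin{enumerate}
\item[(a)] We have $r_*>\gamma$. The value $r_*$ is attained at a single point $x_0$, and $r_*-r(x)\sim b(x-x_0)^2$ as $x\to x_0$, with $b>0$. The function $U$ is $C^2$ near $x_0$, and $\Delta$ is Lipschitz on $\R$ and $C^2$ on $[0,s']$ for some $s'>0$. Set
\[
\mu:=\frac{\Delta_0|U'(x_0)|-2\Delta'(0^+)}{b}.
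\]
\item[(b)] We have $\theta<\infty$, $r_*<\gamma$, and $x^2(\theta-|U'(x)|)\to\omega\in\R$ as $|x|\to\infty$. Set
\[
\mu:=\omega\,\frac{\int_0^s u\,\Delta(u)\,(e^{-\theta u/2}-e^{-\theta u})\,du}{\int_0^s u^2\Delta(u)\,e^{-\theta u/2}\,du}.
\]
\end{enumerate}
Then $N(\e)/\log(1/\e)\to\Phi(\mu)$ as $\e\downarrow0$. If $\mu<1/4$, then $N(\e)$ is bounded.
\end{theo}

\begin{theo}\label{th-lap}
Let $\pi(x)=e^{-|x|}/2$. Assume that $\Delta$ is nonincreasing on $[0,+\infty)$ and that $s\le7/4$. Then
\[
\varrho_2(P)=r_{ess}(P)=1-\int_0^s\Delta(u)\big(1-e^{-u/2}\big)^2du .
\]
\end{theo}

In the last theorem, $P$ and $N(\e)$ are defined on $\R^d$ by the same formulas, and the stated assumptions replace (A1)-(A2).

\begin{theo}\label{th-d}
Let $\pi$ be the standard Gaussian density on $\R^d$, $d\ge2$. Let $\Delta$ be a continuous radial probability density supported in the ball of radius $s\le\sqrt{2\log2}$. Set
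\[
\Lambda(\zeta):=\int_{\R^{d-1}}\Delta(0,u)\cos(\zeta\cdot u)\,du,\qquad m:=\int_{\R^{d-1}}\Delta(0,u)\Big(1-\frac{|u|^2}2\Big)du>0 .
\]
Then $r_{ess}(P)=1/2$ and
\[
\lim_{\e\downarrow0}\e^{d+1}N(\e)=\frac{|S^{d-1}|}{(2\pi)^{d-1}}\int_0^\infty\!\int_{\R^{d-1}}\Phi\Big(\frac{\Lambda(\zeta)}{m+t}\Big)\,t^d\,d\zeta\,dt\ \in(0,+\infty).
\]
\end{theo}

\begin{rem}\label{rk-half}
For a given $U$, Condition (ii) holds as soon as $s$ is small. Indeed, let $U$ be monotone on each component of $\{|x|\ge R\}$. From a point with $|x|\ge R+s$, every inward move is accepted and outward moves are accepted with positive probability, so that $r(x)<1/2$. For $|x|\le R+s$ we have $r(x)=O(s)$ uniformly. If $\theta<\infty$ then $\gamma>1/2$, so the condition $r_*<\gamma$ of Theorem~\ref{th-log}(b) also holds for small $s$.

For the standard Gaussian density in any dimension, (ii) holds whenever $s\le\sqrt{2\log2}$. Indeed, for $|u|<s$ the acceptance probabilities of the moves $u$ and $-u$ add up to more than $1$: either one of them equals $1$, or their sum is $2e^{-|u|^2/2}\cosh(x\cdot u)$.
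\end{rem}

\begin{cor}\label{cor-p}
Let $\pi(x)\propto e^{-|x|^p/p}$ with $p>1$, let $q:=p/(p-1)$, and assume (ii). Then
\[
N(\e)\sim C_q\Big(\frac{\Delta_0}{\e}\Big)^q\qquad\text{with }\ C_q:=\frac{q-1}\pi\int_0^3t^{q-1}\sqrt{\frac{3-t}{1+t}}\,dt .
\]
The $n$-th largest eigenvalue of $P$ satisfies $\lambda_n-1/2\sim\Delta_0(C_q/n)^{1/q}$. Moreover $C_2=3\sqrt3/(2\pi)$.
\end{cor}
\begin{proof}
The substitution $t=\e|x|^{p-1}/\Delta_0$ gives $\cW(\e)=C_q(\Delta_0/\e)^q$. Only finitely many eigenvalues lie below $-1/2$ (Lemma~\ref{lem-ess}), so the estimate of $\lambda_n$ follows by inversion. For $q=2$, put $1+t=4\sin^2\varphi$. The integral becomes $-2\int_{\pi/6}^{\pi/2}(\cos4\varphi+\cos2\varphi)\,d\varphi=3\sqrt3/2$.
\end{proof}

\begin{cor}\label{cor-gauss}
Let $\pi$ be the standard Gauss density on $\R$, and let $\Delta(u)=(s-|u|)_+/s^2$. Set $I(s):=\int_0^s(s-u)u^2e^{-u^2/2}du$. Define $s_1\approx4.02$ by $\int_0^1(1-u)e^{-s_1^2u^2/2}du=1/4$, and $s_2\approx7.98$ by $I(s_2)=8$. Then
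\[
N(\e)\sim\frac{3\sqrt3}{2\pi s^2}\,\e^{-2}\ \text{ if }s<s_1,\qquad
N(\e)\sim\frac1\pi\sqrt{\frac2{I(s)}-\frac14}\ \log\frac1\e\ \text{ if }s_1<s<s_2,
\]
and $N(\e)$ is bounded if $s>s_2$.
\end{cor}
\begin{proof}
We first show that
\begin{equation}\label{rmax}
\forall x\ne0,\qquad r(x)<\max\big(r(0),1/2\big).
\end{equation}
By symmetry take $x>0$. Set $e_x(z):=e^{-xz-z^2/2}$ and $M(x):=\int_0^\infty e_x(z)\,dz$. Rejection occurs only for proposals $\pm(x+z)$ with $z>0$. This and an integration by parts give
\[
r(x)=\int_0^\infty\big[\Delta(z)+\Delta(2x+z)\big](1-e_x(z))\,dz,\qquad
r'(x)=-\int_0^\infty\big[(2x+z)\Delta(2x+z)-z\Delta(z)\big]e_x(z)\,dz .
\]
The last bracket is at least $2x(s-2x-2z)/s^2$, and $\int_0^\infty(x+z)e_x(z)\,dz=1$. Hence $-s^2r'(x)\ge2x\,(sM(x)-2)$. Since $M$ is decreasing, $sM(x)>2$ implies $r(x)<r(0)$.

Suppose now that $sM(x)\le2$, and let $m$ be the mean of the density $e_x/M(x)$ on $(0,\infty)$. Then $1/M(x)=x+m$, so that $L:=s-2x\le2m$. From $\int_0^\infty z(x+z)e_x(z)\,dz=M(x)$ we also get $xm+m^2\le1$. If $L\le0$, clearly $r(x)<1/2$. If $L>0$, the inequality $\Delta(z)\ge\Delta(2x+z)$ and Jensen's inequality give
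\[
s^2\Big(\frac12-r(x)\Big)\ge\int_0^L(L-z)(2e_x(z)-1)\,dz\ge\frac{L^2}2\big(2e^{-xL/3-L^2/12}-1\big)\ge\frac{L^2}2\big(2e^{-2/3}-1\big)>0 .
\]
This proves (\ref{rmax}).

The number $r(0)=1-2\int_0^1(1-u)e^{-s^2u^2/2}du$ increases with $s$ and equals $1/2$ at $s_1$. So Corollary~\ref{cor-p} applies for $s<s_1$. For $s>s_1$ we have $r_*>1/2=\gamma$, and $r_*$ is attained only at $0$. Moreover
\[
1-r(x)=2\int_0^s\Delta(u)e^{-u^2/2}\cosh(xu)\,du+O(|x|^3).
\]
Thus Theorem~\ref{th-log}(a) applies with $b=I(s)/s^2$ and $\mu=2/I(s)$. Since $I$ is increasing, the result follows.
\end{proof}

\begin{aex}[Laplace distribution]
For $\pi(x)=e^{-|x|}/2$ and $\Delta(u)=(1-|u|)_+$, Theorem~\ref{th-lap} gives $\varrho_2(P)=8e^{-1/2}-e^{-1}-7/2$. This number was obtained in \cite{HL} as an upper bound of $r_{ess}(P)$.
\end{aex}

\begin{aex}[Hyperbolic distribution]
For $\pi(x)\propto\exp(-\theta\sqrt{1+x^2})$ and small $s$, Theorem~\ref{th-log}(b) applies with $\omega=\theta/2$. Comparing $1-e^{-\theta u/2}$ with $\theta u/2$, we see that $\mu<\theta^2/4$ and that $\mu\to\theta^2/4$ as $s\to0$. Hence, for fixed $\theta$ and small $s$, there are finitely many eigenvalues beyond $r_{ess}(P)$ if $\theta\le1$, and infinitely many if $\theta>1$.
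\end{aex}

\section{Reduction to quadratic forms}\label{sec-red}
All kernels are real, so we work with real functions. Through the isometry $f\mapsto fe^{-U/2}$, the operator $P$ becomes $r+K$ on $\L^2(\R)$, where $r$ acts by multiplication and $K$ has the kernel
\[
K(x,y):=\Delta(x-y)\,e^{-|U(x)-U(y)|/2}.
\]
Let $K_\infty$ be the convolution by $k(u):=\Delta(u)e^{-\theta|u|/2}$, with $k=0$ if $\theta=\infty$, and let $\beta:=\int k$. By dominated convergence,
\[
\lim_{|x|\to\infty}r(x)=\int_0^s\Delta(u)(1-e^{-\theta u})\,du=\gamma-\beta>0 .
\]
As in \cite[Prop.~1]{HL}, we bound an integral operator $A$ by
\begin{equation}\label{schur}
\|A\|\le\int_\R\sup_x|A(x,x+u)|\,du .
\end{equation}
The next lemma is of a standard type, compare \cite{BPZ}.

\begin{lem}\label{lem-ess}
If $h:\R\to\R$ is continuous and has the finite limit $h_\infty$ at $\pm\infty$, then
\[
\max\sigma_{ess}(h+K)=\max(\sup h,\ h_\infty+\beta).
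\]
Moreover $r_{ess}(P)=\alpha$, and $P$ has finitely many eigenvalues below $-\alpha$.
\end{lem}
\begin{proof}
The operators $K-K_\infty$ and $(h-h_\infty)K_\infty$ are compact. Indeed their kernels restricted to $\{|x|\le R\}$ are square integrable, and by (\ref{schur}) the remainders tend to $0$ in norm as $R\to\infty$. If $\theta=\infty$, the formula follows at once. Otherwise $h-h_\infty$ and $K_\infty$ define self-adjoint elements of the Calkin algebra with zero product. The nonzero spectrum of their sum is then the union of their nonzero spectra. The formula follows, since $\max\sigma_{ess}(K_\infty)=\beta>0$.

Taking $h=r$ gives $\max\sigma_{ess}(P)=\alpha$. Finally $r+K_\infty\ge-\beta$, so that $\min\sigma_{ess}(P)\ge-\beta>-\alpha$.
\end{proof}

The \emph{index} of a quadratic form is the largest dimension of a subspace on which it is negative definite. For a bounded self-adjoint $A$, let $n(\tau,A)$ be the index of $\tau-A$. We have
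\begin{equation}\label{kyfan}
n(\tau+\tau',A+A')\le n(\tau,A)+n(\tau',A').
\end{equation}
Set
\[
w_\e:=(\alpha+\e-r)^{-1/2},\qquad B_\e:=w_\e Kw_\e .
\]
Since $w_\e(\alpha+\e-r-K)w_\e=1-B_\e$, Lemma~\ref{lem-ess} gives
\begin{equation}\label{BS}
N(\e)=n(\alpha+\e,r+K)+O(1)=n(1,B_\e)+O(1).
\end{equation}

A family $(E_\e)$ is called \emph{negligible} if it is the sum of two self-adjoint families, one of bounded rank and the other of bounded Hilbert-Schmidt norm. In that case $n(\delta,\pm E_\e)$ is bounded for each $\delta>0$. Hence, if $B_\e-B'_\e$ is negligible,
\begin{equation}\label{negl}
n(1+\delta,B'_\e)-O(1)\le N(\e)\le n(1-\delta,B'_\e)+O(1).
\end{equation}

We also use two classical facts. First, let $A$ be a positive self-adjoint operator with bounded inverse, and let $Y\ge0$ be a bounded function. For $\tau>0$,
\begin{equation}\label{BS2}
n\big(\tau,\sqrt Y A^{-1}\sqrt Y\big)=n\big(\tau,A^{-1/2}YA^{-1/2}\big)=\text{index of }A-Y/\tau .
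\end{equation}
Second, on an interval of length $L$, the form $\int\psi'^2+(1/4-y)\psi^2$ with constant $y$ has index
\begin{equation}\label{box}
\lceil L\Phi(y)\rceil\ \text{ on }H^1,\qquad\big(\lceil L\Phi(y)\rceil-1\big)_+\ \text{ on }H^1_0 .
\end{equation}

\begin{lem}\label{lem-ode}
Let $\mu\in\R$ and $\ell,R>0$. Consider the forms
\[
\int_{-\ell}^{\ell}\big[(\e+x^2)\phi'^2-\mu\phi^2\big]dx\qquad\text{and}\qquad\int_{|x|>R}\big[\phi'^2+(\e-\mu x^{-2})\phi^2\big]dx
\]
on the spaces $H^1_0$ of their domains of integration. Each has index $(\Phi(\mu)+o(1))\log(1/\e)$ as $\e\downarrow0$, and index $0$ if $\mu\le1/4$.
\end{lem}
\begin{proof}
In the first form put $x=\sqrt\e\sinh t$ and $\psi=\sqrt{\cosh t}\,\phi$. On each half-line of the second put $|x|=e^t$ and $\psi=e^{-t/2}\phi$. Up to a positive factor we obtain
\[
\int\big[\psi'^2+(1/4-\mu+V)\psi^2\big]dt .
\]
In the first case $V=1/(4\cosh^2t)$ and $|t|<\frac12\log(1/\e)+O(1)$. In the second case $V=\e e^{2t}$, on two copies of $(\log R,\infty)$. As $V\ge0$, the index is $0$ if $\mu\le1/4$.

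Fix $\delta>0$. In both cases $V\le\delta$ on two intervals of total length $\log(1/\e)+O(1)$. The rest of the domain consists of at most two intervals of bounded length and, in the second case, two half-lines where $V\ge|\mu|$. Imposing $\psi=0$ at a point lowers the index by at most one. By (\ref{box}), the index therefore lies between $\Phi(\mu-\delta)\log(1/\e)-O(1)$ and $\Phi(\mu)\log(1/\e)+O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{th-weyl}}
Here $\alpha=\gamma=1/2$. The idea is to take $v=U(x)$ as the coordinate in each tail. In this coordinate $e^{-|v-v'|/2}$ is the kernel of
\[
G:=(-d^2/dv^2+1/4)^{-1}.
\]
Fix $\delta\in(0,1/8)$, set $L:=10/\delta$, and let $R>s$ be large. Let $B^\pm_\e$ be the compression of $B_\e$ to $\L^2(\{\pm x>R\})$. The kernel of $B_\e-B_\e^+-B_\e^-$ is supported in $[-R-s,R+s]^2$, and by (ii) it is bounded uniformly in $\e$. So this family is negligible. We study $B_\e^+$, the other tail being treated in the same way.

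\medskip
\noindent\emph{Step 1: change of coordinate.} Let $X:[v_0,\infty)\to[R,\infty)$ be the inverse of $U$, and let $a:=U'\circ X$. By (i), $a\to\infty$ and $(\log a)'=(U''/U'^2)\circ X\to0$. For large $x$ we have $1/2-r(x)=\int_0^s\Delta(u)e^{U(x)-U(x+u)}du$. Hence, as $v\to\infty$,
\[
m(v):=a(v)\Big(\frac12-r(X(v))\Big)=\int_0^\infty\Delta\big(X(v+t)-X(v)\big)\,\frac{a(v)}{a(v+t)}\,e^{-t}dt\longrightarrow\Delta_0 .
\]
Here we used dominated convergence, with $a(v)/a(v+t)\le e^{t/2}$ for large $v$.

Through the isometry $g\mapsto a^{-1/2}\,g\circ X$, the operator $B^+_\e$ gets the kernel
\[
\sqrt{Z(v)Z(v')}\ \frac{\Delta(X(v)-X(v'))}{\Delta_0}\ e^{-|v-v'|/2},\qquad Z:=\frac{\Delta_0}{m+\e a}.
\]
Set $Y:=\Delta_0/(\Delta_0+\e a)\in(0,1]$ on $[v_0,\infty)$, and $Y:=0$ elsewhere. For $v,v'\ge v_0$ and every $\e$,
\[
|Z-Y|\le\frac{|m-\Delta_0|}m,\qquad|X(v)-X(v')|\le\frac{|v-v'|}{\inf_{[v_0,\infty)}a},\qquad|Y'|\le|(\log a)'| .
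\]
By (\ref{schur}) and dominated convergence, we can therefore fix $R$ so large that, for all $\e>0$,
\begin{equation}\label{model}
\big\|B^+_\e-\sqrt Y\,G\sqrt Y\big\|\le\delta\qquad\text{and}\qquad|Y'|\le\delta/L\ \text{ on }(v_0,\infty).
\end{equation}

\noindent\emph{Step 2: bracketing.} Let $\tau=1\pm2\delta$. By (\ref{BS2}), $n(\tau,\sqrt YG\sqrt Y)$ is the index of $\int\psi'^2+(1/4-Y/\tau)\psi^2$ on $H^1(\R)$. Cut $[v_0,\infty)$ into intervals $J$ of length $L$. The half-line $(-\infty,v_0)$ contributes nothing, so this index lies between the sum of the indices on $H_0^1(J)$ and the sum of the indices on $H^1(J)$.

For any $v\in J$ we have $|Y/\tau-Y(v)|\le4\delta$ throughout $J$. Moreover $L\delta\,\Phi'\ge1$ on $(1/4,2]$. By (\ref{box}), both indices on $J$ thus lie between $L\Phi(Y(v)-5\delta)$ and $L\Phi(Y(v)+5\delta)$. Averaging over $v\in J$ and summing over $J$ gives
\[
\int_{v_0}^\infty\Phi(Y-5\delta)\,dv\le n\big(\tau,\sqrt Y\,G\sqrt Y\big)\le\int_{v_0}^\infty\Phi(Y+5\delta)\,dv .
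\]
Write $y(t):=1/(1+t)$. Adding the two tails and using (\ref{kyfan}), (\ref{negl}) and (\ref{model}), we get
\begin{equation}\label{twosided}
\int_\R\Phi\Big(y\Big(\frac{\e|U'|}{\Delta_0}\Big)-5\delta\Big)|U'|\,dx-O(1)\le N(\e)\le\int_\R\Phi\Big(y\Big(\frac{\e|U'|}{\Delta_0}\Big)+5\delta\Big)|U'|\,dx+O(1).
\end{equation}

\noindent\emph{Step 3: choice of $\delta$.} Given $\eta\in(0,1)$, for $\delta$ small enough and all $t\ge0$ we have
\[
(1-\tfrac\eta2)\,\Phi\big(y((1+\eta)t)\big)\le\Phi\big(y(t)-5\delta\big),\qquad\Phi\big(y(t)+5\delta\big)\le(1+\tfrac\eta2)\,\Phi\big(y((1-\eta)t)\big).
\]
Indeed, for small $\delta$ the left-hand sides vanish outside $[0,3/(1+\eta)]$ and $[0,3/(1-\eta/2)]$ respectively. On these compact intervals the inequalities are strict when $\delta=0$, so they persist by continuity. Finally $\cW(\e)$ is finite, and it tends to $+\infty$ by monotone convergence. The terms $O(1)$ in (\ref{twosided}) are therefore absorbed. \qed

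\section{Proof of Theorem~\ref{th-log}}
\subsection*{Case (a)}
Here $\alpha=r_*$. Take $x_0=0$ and set $c:=\Delta_0|U'(0)|/2-\Delta'(0^+)=\mu b/2$. Fix $\eta\in(0,1)$, and choose a small interval $I=[-\ell,\ell]$ on which
\begin{equation}\label{quad}
(1-\eta)bx^2\le r_*-r(x)\le(1+\eta)bx^2 .
\end{equation}
We have $m:=\inf_{x\notin I}(r_*-r(x))>0$. Uniformly in $\e$, it follows that $w_\e(x)\le C/|x|$ on $I$ and $w_\e\le C$ outside $I$. Let $B^{in}_\e$ be the operator on $\L^2(I)$ with kernel $-c\,w_\e(x)|x-y|w_\e(y)$. Let $B^{out}_\e$ be the compression of $B_\e$ to $\L^2(\R\setminus I)$.

\begin{lem}\label{lem-local}
For $\ell$ small enough, $B_\e-(B^{in}_\e\oplus B^{out}_\e)$ is negligible.
\end{lem}
\begin{proof}
The kernel $K$ is locally Lipschitz. For $x\in I$ and $y\notin I$ we thus have $K(x,y)=K(0,y)+O(|x|)$, and both kernels vanish for $|y|>\ell+s$. After multiplication by $w_\e(x)w_\e(y)$, the first term has rank at most one, and the second is uniformly bounded with bounded support. So the off-diagonal blocks of $B_\e$ are negligible.

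Now let $x,y\in I$ and $M:=\max(|x|,|y|)$. For every $y$ and almost every $x$,
\[
\partial_x|U(x)-U(y)|=|U'(0)|\sgn(x-y)+O(M).
\]
If $U'(0)\ne0$, this holds because $U$ is strictly monotone on $I$ for small $\ell$. If $U'(0)=0$, it holds because $U'(x)=O(M)$. Also $\Delta'(x-y)=\Delta'(0^+)\sgn(x-y)+O(M)$. Hence the symmetric kernel $J(x,y):=K(x,y)+c|x-y|$ satisfies $\partial_xJ=O(M)$. Integrating in the variable of smaller modulus gives
\[
J(x,y)=J(x,0)+J(0,y)-J(0,0)+O(|xy|).
\]
Thus $w_\e Jw_\e$ is a kernel of rank at most two plus a uniformly bounded kernel on $I^2$.
\end{proof}

Set $h:=-(1-\delta)\max(r_*-r,m)$. For small $\delta>0$ we have $\sup h<0$ and
\[
h_\infty+\beta=\beta-(1-\delta)(r_*-\gamma+\beta)<0 .
\]
By Lemma~\ref{lem-ess}, $n(1-\delta,B^{out}_\e)\le n(0,h+K)<\infty$ for all $\e$.

Next, for $\tau=1\pm\delta$, the number $n(\tau,B^{in}_\e)$ is the index on $\L^2(I)$ of
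\[
\tau\int_I(r_*+\e-r)g^2\,dx+c\iint_{I^2}|x-y|\,g(x)g(y)\,dx\,dy .
\]
Restrict this form to the hyperplane of functions $g=\phi'$ with $\phi\in H^1_0(I)$. This changes the index by at most one. After two integrations by parts the form becomes
\[
\tau\int_I(r_*+\e-r)\phi'^2\,dx-\mu b\int_I\phi^2\,dx .
\]
By (\ref{quad}), it lies between positive multiples of two forms of the first type in Lemma~\ref{lem-ode}. Their parameters are $\mu/(\tau(1\pm\eta))$ and $\e/(b(1\pm\eta))$.

We now apply (\ref{negl}) and Lemma~\ref{lem-local}, and let $\delta\to0$, then $\eta\to0$. This gives $N(\e)/\log(1/\e)\to\Phi(\mu)$. If $\mu<1/4$, then $\mu/(\tau(1\pm\eta))<1/4$ for small $\eta$ and $\delta$, so that $N(\e)$ is bounded. \qed

\subsection*{Case (b)}
Here $\alpha=\gamma$. By (\ref{BS}), $N(\e)$ equals, up to $O(1)$, the index of
\[
\mathcal Q_\e(g):=\langle(\gamma+\e-r-K)g,g\rangle=\frac12\iint K(x,y)\big(g(x)-g(y)\big)^2dx\,dy+\int(\e-W)g^2\,dx,
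\]
where $W(x):=r(x)+\int K(x,y)\,dy-\gamma$. For large positive $x$,
\[
W(x)=\int_0^s\Delta(u)\big[1-e^{-d_+}+e^{-d_+/2}+e^{-d_-/2}\big]du-\gamma,\qquad d_\pm:=|U(x\pm u)-U(x)| .
\]
Uniformly in $u\in[0,s]$ we have $d_\pm=\theta u-\omega ux^{-2}+o(x^{-2})$. The left tail is similar. Expanding the exponentials gives
\[
\lim_{|x|\to\infty}x^2W(x)=\sigma\mu,\qquad\sigma:=\int_0^su^2k(u)\,du .
\]

The operator $\beta-K_\infty$ has the form $\frac12\iint k(x-y)(g(x)-g(y))^2$. Its Fourier symbol is $\int k(u)(1-\cos\xi u)\,du$. This symbol is at most $\sigma\xi^2$, is equivalent to $\sigma\xi^2$ at $0$, and is bounded away from $0$ outside every neighbourhood of $0$. Fix $\delta\in(0,1/2)$ and set $A_\e:=(1-\delta)(\beta-K_\infty)+\e$. Then there is $C_\delta$ such that, for all $\e>0$,
\begin{equation}\label{inv}
A_\e^{-1}\le\Big(-(1-2\delta)\sigma\frac{d^2}{dx^2}+\e\Big)^{-1}+C_\delta .
\end{equation}
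Let $\Omega:=\{|x|>R\}$ and $Y:=\sigma(\mu_++2\delta)x^{-2}1_\Omega$. Choose $R$ so large that $C_\delta Y\le\delta$ and that, for $x\in\Omega$ and $y\in\R$,
\[
|K(x,y)-k(x-y)|\le\delta\,k(x-y),\qquad|x^2W(x)-\sigma\mu|\le\sigma\delta .
\]

\noindent\emph{Lower bound.} For $g\in H_0^1(\Omega)$,
\[
\mathcal Q_\e(g)\le\int_\Omega\big[(1+\delta)\sigma g'^2+\big(\e-\sigma(\mu-\delta)x^{-2}\big)g^2\big]dx .
\]
Lemma~\ref{lem-ode} gives $\liminf N(\e)/\log(1/\e)\ge\Phi\big((\mu-\delta)/(1+\delta)\big)$.

\medskip
\noindent\emph{Upper bound.} The operator $E:=K-1_\Omega K1_\Omega$ is compact, with kernel supported in $[-R-s,R+s]^2$. Let $\kappa:=\min\big(\gamma-r_*,\ \sigma\delta(R+s)^{-2}\big)>0$. On a subspace of finite codimension, independent of $\e$, we have $\langle Eg,g\rangle\le\kappa\int_{|x|\le R+s}g^2$. On this subspace, with $g_1:=1_\Omega g$,
\[
\mathcal Q_\e(g)\ge\mathcal Q_\e(g_1)-\sigma\delta\int_\Omega x^{-2}g_1^2\,dx\ge\langle(A_\e-Y)g_1,g_1\rangle .
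\]
By (\ref{BS2}), $N(\e)\le n(1,\sqrt YA_\e^{-1}\sqrt Y)+O(1)$. By (\ref{inv}), (\ref{kyfan}) and (\ref{BS2}) again, the first term is at most the index on $H^1(\R)$ of
\[
\int_\R\Big[(1-2\delta)\sigma\phi'^2+\Big(\e-\frac Y{1-\delta}\Big)\phi^2\Big]dx .
\]
Imposing $\phi(\pm R)=0$ lowers this index by at most two, and the interval $[-R,R]$ then contributes nothing. So Lemma~\ref{lem-ode} applies with the parameter $(\mu_++2\delta)/((1-\delta)(1-2\delta))$. Letting $\delta\to0$ in both bounds gives the limit $\Phi(\mu)$. If $\mu<1/4$, this parameter is below $1/4$ for small $\delta$, and $N(\e)$ is bounded. \qed

\section{Proof of Theorem~\ref{th-lap}}
We control odd functions in a weighted supremum norm and even functions in a weighted Lipschitz norm. The passage from a Lipschitz contraction to a spectral gap is the device of the coupling method \cite{CW}.

Here $\theta=1$. For $x,y>0$ set
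\[
S(x,y):=\big[\Delta(x-y)-\Delta(x+y)\big]e^{-(y-x)_+}\ge0,\qquad D(x):=\int_x^\infty\Delta(u)e^{-u}du .
\]
Define a positivity preserving operator on functions on $(0,\infty)$ by
\[
(\mathcal Mg)(x):=r(x)g(x)+\int_0^\infty S(x,y)g(y)\,dy+2e^{2x}\int_x^\infty D(x+y)g(y)\,dy .
\]

\begin{lem}\label{lem-inter}
Let $f:\R\to\R$ be continuous. If $f$ is odd, then $|Pf|\le\mathcal M|f|$ on $(0,\infty)$. If $f$ is even and $C^1$ on $[0,\infty)$, then so is $Pf$, and $(Pf)'=\mathcal Mf'$ on $(0,\infty)$.
\end{lem}
\begin{proof}
For odd $f$ we have $Pf(x)=r(x)f(x)+\int_0^\infty S(x,y)f(y)\,dy$, which gives the first claim. For even $f$,
\[
Pf(x)=f(x)+\int_x^\infty F_+(x,y)f'(y)\,dy-\int_0^xF_-(x,y)f'(y)\,dy .
\]
Here $F_+(x,y):=D(y-x)+e^{2x}D(x+y)$ is the probability of moving from $x$ into $\{|z|>y\}$. Likewise $F_-(x,y):=\int_{x-y}^{x+y}\Delta(u)\,du$ is the probability of moving into $\{|z|<y\}$. These functions are locally Lipschitz, and $F_+(x,x)+F_-(x,x)=1-r(x)$. For each $x$ and all but countably many $y$,
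\[
\partial_xF_+=S(x,y)+2e^{2x}D(x+y)\quad(y>x),\qquad-\partial_xF_-=S(x,y)\quad(y<x).
\]
Differentiation under the integrals gives $(Pf)'=\mathcal Mf'$. This function extends continuously to $[0,\infty)$ by dominated convergence.
\end{proof}

\begin{lem}\label{lem-drift}
The function $V(x):=e^{x/2}$ satisfies $\mathcal MV\le\gamma V$ on $(0,\infty)$.
\end{lem}
\begin{proof}
Write $\Delta_x(z):=\Delta(2x+z)$. We compute the three terms of $\mathcal MV(x)/V(x)$. The first is
\[
r(x)=\gamma-\beta+\int_0^\infty\Delta_x(z)(1-e^{-z})\,dz .
\]
Since $\Delta$ is nonincreasing on $[0,\infty)$, the second is
\begin{align*}
\int_0^\infty&\big[\Delta(x-y)-\Delta(x+y)\big]e^{-|x-y|/2}dy\\
&=\beta-\int_x^\infty\Delta(z)e^{-z/2}dz-\int_0^x\Delta(2x-z)e^{-z/2}dz-\int_0^\infty\Delta_x(z)e^{-z/2}dz\\
&\le\beta-2\int_0^\infty\Delta_x(z)e^{-z/2}dz .
\end{align*}
We have $e^{2x}D(2x+t)=\int_t^\infty\Delta_x(z)e^{-z}dz$. By Fubini's theorem, the third term is $4\int_0^\infty\Delta_x(z)(e^{-z/2}-e^{-z})\,dz$. Altogether,
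\[
\frac{\mathcal MV(x)}{V(x)}\le\gamma-\int_0^\infty\Delta_x(z)\psi(z)\,dz,\qquad\psi(z):=5e^{-z}-2e^{-z/2}-1 .
\]
The function $\psi$ changes sign once, from positive to negative, and
\[
\int_0^{7/4}\psi(z)\,dz=4e^{-7/8}-5e^{-7/4}-\frac34>0.04 .
\]
So $\int_0^L\psi\ge0$ for every $L\le7/4$. Being nonincreasing, $\Delta_x$ is almost everywhere a positive mixture of the functions $1_{[0,L]}$ with $L\le s$. Hence $\int_0^\infty\Delta_x\psi\ge0$.
\end{proof}

Let $f\in C^1_c(\R)$ be odd or even. As $P$ preserves parity, Lemmas~\ref{lem-inter} and~\ref{lem-drift} give on $(0,\infty)$ the bound $|P^nf|\le C\gamma^nV$ in the odd case, and $|(P^nf)'|\le C\gamma^nV$ in the even case. In both cases
\[
\forall x\in\R,\qquad|P^nf(x)-P^nf(0)|\le2C\gamma^ne^{|x|/2}.
\]
The function $f_0:=f-\pi(f)$ is bounded and centred, and $e^{|x|/2}$ is $\pi$-integrable. Therefore
\[
\langle P^nf_0,f_0\rangle_\pi=\langle P^nf-P^nf(0),f_0\rangle_\pi=O(\gamma^n).
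\]
Taking $n$ even, we see that the spectral measure of $f_0$ is carried by $[-\gamma,\gamma]$. These functions $f_0$ span a dense subspace of $\ker\Pi$, so that $\varrho_2(P)\le\gamma$. Conversely $\varrho_2(P)\ge r_{ess}(P)\ge\gamma$ by Lemma~\ref{lem-ess}. \qed

\section{Proof of Theorem~\ref{th-d}}
Define $K$, $w_\e$ and $B_\e$ as in Section~\ref{sec-red}, with $\alpha=1/2$ and $\e\le1$. By Remark~\ref{rk-half}, $r<1/2$ everywhere. We compute the traces of the powers of a truncation of $B_\e$, as in the classical proof of Szeg\H{o}'s limit theorem.

\begin{lem}\label{lem-d}
We have $\int K(x,y)\,dy\le C/(1+|x|)$. As $|x|\to\infty$, we have $|x|(1/2-r(x))\to m$. For $j\ge2$, the kernel of $K^j$ satisfies
\[
|x|^{j-1}K^j(x,x)\longrightarrow c_j:=\frac1{(2\pi)^d}\int_{\R}\int_{\R^{d-1}}\Big(\frac{\Lambda(\zeta)}{\xi^2+1/4}\Big)^jd\zeta\,d\xi .
\]
\end{lem}
\begin{proof}
By rotation invariance take $x=(a,0)$ with $a$ large. Write $y=(a+z/a,u)$ with $z\in\R$ and $u\in\R^{d-1}$. Then $dy=a^{-1}dz\,du$ and
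\[
U(y)-U(x)=z+\frac{|y-x|^2}2=z+\frac{|u|^2}2+\frac{z^2}{2a^2}.
\]
In all the integrals below $|y-x|$ is bounded, so that $U(y)-U(x)=z+O(1)$. This gives the first claim and justifies dominated convergence. Next,
\[
a\Big(\frac12-r(x)\Big)=\iint\Delta(z/a,u)\Big[e^{-(U(y)-U(x))_+}-1_{\{z<0\}}\Big]dz\,du\longrightarrow\int\Delta(0,u)\Big(1-\frac{|u|^2}2\Big)du=m.
\]
Finally, use these coordinates for the $j-1$ integration variables of $K^j(x,x)$. After passing to the limit, put $v_i=z_i+|u_i|^2/2$. The result is the $j$-fold convolution of $(v,u)\mapsto e^{-|v|/2}\Delta(0,u)$, evaluated at the origin. It equals $c_j$ by Fourier inversion.
\end{proof}

By Lemma~\ref{lem-d} and Schur's test, $K$ is a norm limit of Hilbert-Schmidt operators. Hence $\sigma_{ess}(P)$ is the closure of the range of $r$. Thus $r_{ess}(P)=1/2$, and (\ref{BS}) holds.

The lemma also gives $w_\e(x)^2\le C(1+|x|)/(1+\e|x|)$, and then $\int B_\e(x,y)\,dy\le C/(1+\e|x|)$. Let $B_{\e,T}$ be the compression of $B_\e$ to the ball $\{|x|\le T/\e\}$. It is a Hilbert-Schmidt operator. For large $T$, Schur's test gives
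\begin{equation}\label{trunc}
\|B_{\e,T}\|\le C,\qquad\|B_\e-B_{\e,T}\|\le C/T .
\end{equation}

For $j\ge2$, with $x_{j+1}:=x_1$,
\[
\tr B_{\e,T}^j=\int_{|x_1|,\dots,|x_j|\le T/\e}\ \prod_{i=1}^jw_\e(x_i)^2K(x_i,x_{i+1})\ dx_1\cdots dx_j .
\]
Let $|x_1|=t/\e$ with $0<t<T$. Then $\e w_\e(x_i)^2\to t/(m+t)$, uniformly for $|x_i-x_1|\le js$. So $\e$ times the integral over $x_2,\dots,x_j$ tends to $c_j\,t\,(m+t)^{-j}$. The same quantity is at most $C_j\e(1+|x_1|)\le C_j(1+T)$. By dominated convergence, $\e^{d+1}\tr B^j_{\e,T}\to\int F^j\,d\nu$, where
\[
F(t,\xi,\zeta):=\frac{\Lambda(\zeta)}{(m+t)(\xi^2+1/4)},\qquad d\nu:=\frac{|S^{d-1}|}{(2\pi)^d}\,1_{(0,T)}(t)\,t^d\,dt\,d\xi\,d\zeta .
\]

Consider the measures $\e^{d+1}\sum_\lambda\lambda^2\delta_\lambda$, the sum being over the eigenvalues of $B_{\e,T}$. They are carried by $[-C,C]$ and all their moments converge. So they converge weakly to the image of $F^2\nu$ under $F$. For $\tau>0$ we have $\nu(F=\tau)=0$, and therefore
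\[
\e^{d+1}n(\tau,B_{\e,T})\longrightarrow\nu(F>\tau)=\frac{|S^{d-1}|}{(2\pi)^{d-1}}\int_0^T\!\int_{\R^{d-1}}\Phi\Big(\frac{\Lambda(\zeta)}{\tau(m+t)}\Big)\,t^d\,d\zeta\,dt .
\]
By (\ref{kyfan}) and (\ref{trunc}), $n(1,B_\e)$ lies between the two numbers $n(1\pm C/T,B_{\e,T})$. Since $m>0$ and $\Lambda$ vanishes at infinity, the last integrand is bounded and has bounded support, uniformly in $\tau\ge1/2$. Letting $T\to\infty$ gives the stated limit. It is positive because $\Lambda(0)\ge m$. \qed

\section{Conclusion}
The results bear on the quasi-compactness method in two ways.
\begin{enumerate}
\item Computing $r_{ess}(P)$ can already give the convergence rate. This happens for the Laplace target under the assumptions of Theorem~\ref{th-lap}.
\item For the super-exponential targets of Theorem~\ref{th-weyl} with short range proposals, it never does. The number of eigenvalues beyond $r_{ess}(P)+\e$ diverges, at a rate that depends on the proposal only through $\Delta(0)$.
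\end{enumerate}
Several borderline cases are not settled here. They include finiteness at $\mu=1/4$, the case where the supremum $r_*$ is attained and equals $\gamma$, and multiple or degenerate maxima of $r$. We do not claim that the bounds on $s$ in Theorems~\ref{th-lap} and~\ref{th-d} are optimal.

\begin{thebibliography}{CMST23}
\bibitem[BPZ23]{BPZ} D.~Borisov, A.~Piatnitski and E.~Zhizhina. Non-local convolution type operators with potential: essential and infinite discrete spectrum. arXiv:2311.08906, 2023.
\bibitem[CW97]{CW} M.-F.~Chen and F.-Y.~Wang. Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349, 1997.
\bibitem[CMST22]{CMST} A.~D.~Chepelianskii, S.~N.~Majumdar, H.~Schawe and E.~Trizac. Metropolis Monte Carlo sampling: convergence, localization transition and optimality. arXiv:2207.10488, 2022.
\bibitem[DLM11]{DLM} P.~Diaconis, G.~Lebeau and L.~Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Invent. Math.} 185, 2011.
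\bibitem[GM10]{GM} C.~Guillarmou and L.~Michel. Spectral analysis of random walk operators on Euclidian space. arXiv:1006.3065, 2010.
\bibitem[HL16]{HL} L.~Herv\'e and J.~Ledoux. A computable bound of the essential spectral radius of finite range Metropolis-Hastings kernels. arXiv:1611.07809, 2016.
\bibitem[JY04]{JY} S.~F.~Jarner and W.~K.~Yuen. Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces. \emph{Adv. Appl. Probab.} 36, 2004.
\bibitem[KS88]{KS} W.~Kirsch and B.~Simon. Corrections to the classical behavior of the number of bound states of Schr\"odinger operators. \emph{Ann. Physics} 183, 1988.
\bibitem[RS78]{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press, 1978.
\bibitem[Yaf98]{Y} D.~Yafaev. The discrete spectrum in the singular Friedrichs model. arXiv:math-ph/9806009, 1998.
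\end{thebibliography}

\end{document}
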